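# Correcting Whittle's index: second-order optimal policies for regular bi-directional restless bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average reward restless bandits in which $J$ assets, each with $K$ ordered states, move one way when active and the other way when passive, as in the spinning plates and squad models. The problems treated are *regular*: the assets are strictly indexable, are smooth and nondegenerate near the solution of Whittle's relaxation, and are each active for part, but not all, of the time in that solution. For every $J\ge2$ we find the optimal reward rate in closed form to within $O(J/K^2)$. For fixed $J$, Whittle's index policy is suboptimal at order $1/K$ unless the assets revert to equilibrium at a common rate. Its shortfall from the relaxation can exceed the optimal shortfall by an arbitrarily large factor. Centring the index and multiplying it by an explicit weight gives a policy within $O(J/K^2)$ of optimal. The correction depends on the whole portfolio, and some such dependence is necessary: no strictly monotone index computed asset by asset is within $o(1/K)$ of optimal in all regular problems. The expansions and the corrected policy extend to smooth assets with bounded jumps in both directions.

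*Keywords:* Index policy; Lagrangian relaxation; Markov decision problem; restless bandit; state space collapse

2020 Mathematics Subject Classification: Primary 90C40; Secondary 90B36, 60J27

## 1. Introduction

Suppose that a performer has two plates to keep spinning, one heavy and one light. The light plate responds much faster both to attention and to neglect. When a run of bad luck leaves both in poor shape, how should this difference in speed affect which is attended to? The same question faces a manager who divides investment among a few assets, and a coach who decides which players to rest. We show that the standard index policy gets the answer wrong, and we find the correction.

Glazebrook, Kirkbride and Ruiz-Hernandez (2006), henceforth GKR, modelled these situations as the *spinning plates problem* and the *squad system*. Both are restless bandits in the sense of Whittle (1988). GKR characterized strict indexability and obtained Whittle's index in closed form. In 800 spinning plates problems with four assets they found the index policy to be at most 0.024% suboptimal, while for squad systems the worst figure was about 1.2%. They gave no theory of this performance.

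Most optimality theory for restless bandits lets the number of assets grow, and so says little about a portfolio of four. This is true of Weber and Weiss (1990), Hodge and Glazebrook (2015), Verloop (2016) and Gast *et al.* (2023), and of the recent refinements of Yan *et al.* (2025) and Hong *et al.* (2026). For a fixed number of assets, Guha *et al.* (2010) obtained constant-factor guarantees in special classes. Larrañaga *et al.* (2015) proved optimality of Whittle's policy in light and heavy traffic for a queue with abandonment. Le Ny *et al.* (2011) showed that fast switching attains the relaxation in a deterministic model, and Larrañaga *et al.* (2016) related Whittle's index for birth–death assets to a fluid index. We know of no earlier work that finds the leading term of the gap between the relaxation and the optimum for a fixed portfolio of heterogeneous assets of the present kind.

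Section 2 defines *regular* problems. In these, each of $J$ assets has $K$ states and is strictly indexable. Its data are smooth and nondegenerate near the solution of the relaxation, and in that solution it is neither abandoned nor always active. Write $r^{\rm rel}$, $r^{\rm opt}$ and $r^{\rm ind}$ for the reward rates of the relaxation, an optimal policy and Whittle's policy. In Sections 3 and 4 we prove that, in regular problems,

$$r^{\rm opt}=r^{\rm rel}-\frac{\Gamma^{\rm opt}}K+O\Big(\frac J{K^2}\Big),\qquad r^{\rm ind}=r^{\rm rel}-\frac{\Gamma^{\rm ind}}K+O\Big(\frac{J^{1/2}}{K^{3/2}}+\frac J{K^2}\Big).$$

The two constants are explicit. They are equal exactly when the assets have the same *reversion rate* $c_j$. If Whittle's index $W_j(x)$ is replaced by

$$\frac{c_j}{c_j+\kappa}\,\{W_j(x)-W^*\},$$

the resulting policy is within $O(J/K^2)$ of optimal. Here $W^*$ is the equilibrium subsidy and $\kappa$ is a certain mean of the $c_j$. The reversion rates turn out to be nearly equal in all of GKR's spinning plates experiments, which suggests a reason for their findings.

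Section 5 shows that a strictly monotone index computed from each asset's own data cannot always achieve this accuracy, because optimal priorities between pairs of assets can be intransitive. Section 6 extends Sections 3 and 4 to smooth assets that move in both directions under each action.

Our approach borrows from queueing theory. The reduction to a one-dimensional workload follows Van Mieghem (1995) and Harrison and Van Mieghem (1997). That the placement of workload affects its drift as well as its cost is familiar from queues with abandonment; see Ata and Tongarlak (2013) and Kim and Ward (2013). Polynomial test functions were used to bound the performance of all policies by Bertsimas *et al.* (1994). Eryilmaz and Srikant (2012) proved state space collapse in steady state by drift inequalities.

## 2. Regular bi-directional restless bandits

**Definition 1.** (*Bi-directional assets.*) There are $J$ assets, of which exactly $M$, $1\le M<J$, are active at any time. Each has states $0,\dots,K-1$. We write $u=1$ for the active action and $u=0$ for the passive one. In state $x$, asset $j$ earns at rate $R^u_j(x)$. If active it moves to $x+1$ at rate $\lambda_j(x)$, and if passive it moves to $x-1$ at rate $\mu_j(x)$. These rates are positive, except that $\lambda_j(K-1)=\mu_j(0)=0$. The goal is to maximize the long-run average reward.

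Spinning plates have $R^1_j=R^0_j$. The squad system has $R_j^0=0$, with GKR's states numbered in reverse order.

Let $Q_j^u$ be the generator of asset $j$ under action $u$. A *steady state* is a joint law for states $X=(X_j)$ and actions $U=(U_j)$ such that $\sum_jU_j=M$ and

$$\mathrm E\sum_jQ_j^{U_j}h(X)=0\quad\text{for every function }h. \tag{1}$$

Its reward is $r=\mathrm E\sum_jR_j^{U_j}(X_j)$. By Dynkin's formula, under any policy every limit point of the time-averaged laws of states and actions is a steady state. We prove our estimates for steady states. They therefore hold from every initial state, and for both the upper and lower limits of the average reward.

Dropping the suffix, we say that an asset in state $x$ under action $u$ occupies *link* $e=x+u$. Its next move is then between $e-1$ and $e$. For $1\le e\le K-1$ put

$$\tau(e)=\frac1{\lambda(e-1)+\mu(e)},\qquad a(e)=\mu(e)\tau(e),\qquad f(e)=a(e)R^1(e-1)+\{1-a(e)\}R^0(e). \tag{2}$$

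Also put $a(0)=0$, $a(K)=1$, $f(0)=R^0(0)$, $f(K)=R^1(K-1)$ and $\tau(0)=\tau(K)=0$.

**Lemma 1.** *In any steady state an asset has $\mathrm EU=\mathrm Ea(X+U)$ and earns $\mathrm Ef(X+U)$.*

*Proof.* Take $h$ in (1) to be the indicator that the asset's state is at least $e$. This gives
$$\lambda(e-1)\mathrm P(X=e-1,U=1)=\mu(e)\mathrm P(X=e,U=0).$$
Hence, given that it occupies link $e$, the asset is active with probability $a(e)$. This is trivially so for $e=0,K$ as well. Both claims follow. ∎

The same proof applies to an asset on its own. If it receives a subsidy $W$ while passive, its best reward rate is therefore $r_j(W)=\max_e[f_j(e)+W\{1-a_j(e)\}]$. Whittle's relaxation has value

$$r^{\rm rel}=\min_W\Big\{\sum_jr_j(W)-W(J-M)\Big\}\ge r^{\rm opt}. \tag{3}$$

We call asset $j$ *strictly indexable* if $a_j$ is strictly increasing and

$$W_j(x)=\frac{f_j(x+1)-f_j(x)}{a_j(x+1)-a_j(x)} \tag{4}$$

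is strictly decreasing. For their two families, GKR (Theorems 3 and 7) showed that this agrees with the usual meaning of the term, and that (4) is then Whittle's index.

**Definition 2.** (*Regularity.*) Let $\delta>0$. A problem is *$\delta$-regular* if the following hold for all $j$.

(i) Asset $j$ is strictly indexable, $|R_j^u|\le1/\delta$ and $K\tau_j\le1/\delta$.

(ii) There are a point $s_j\in[2\delta,1-2\delta]$ and functions $A_j,F_j,T_j$ on $[s_j-\delta,s_j+\delta]$ whose values at the points $e/K$ of this interval are $a_j(e)$, $f_j(e)$ and $K\tau_j(e)$. These functions and their first four derivatives are bounded by $1/\delta$, and
$$A_j'\ge\delta,\qquad T_j\ge\delta,\qquad (F_j'/A_j')'\le-\delta.$$

(iii) The shares $\bar a_j=A_j(s_j)$ lie in $[\delta,1-\delta]$ and sum to $M$. The ratio $F_j'(s_j)/A_j'(s_j)$ has the same value $W^*$ for all $j$.

**Remark 1.** Condition (iii) says that the smooth form of the relaxation, which maximizes $\sum F_j$ subject to $\sum A_j=M$, has an interior solution. Smoothness is needed only near this solution. The assets may all be different, and the functions may depend on $K$.

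Define the positive constants

$$t_j=T_j(s_j),\qquad c_j=\frac{A_j'(s_j)}{t_j},\qquad m_j=\frac{-t_j}{(F_j'/A_j')'(s_j)},\qquad v_j=t_j\bar a_j(1-\bar a_j). \tag{5}$$

An asset at scaled state $s=x/K$ that receives the share $\bar a_j$ has mean velocity close to $\{\bar a_j-A_j(s)\}/T_j(s)$. It thus returns to $s_j$ at exponential rate $c_j$, which we call its *reversion rate*.

Write $\langle z\rangle=J^{-1}\sum_jz_j$, with operations inside the brackets taken componentwise. Put

$$\kappa=\sqrt{\frac{\langle mc\rangle}{\langle m/c\rangle}},\qquad \Gamma^{\rm ind}=\frac{\langle v\rangle}{2\langle m\rangle},\qquad \Gamma^{\rm opt}=\frac{\langle v\rangle}{\langle m\rangle+\sqrt{\langle mc\rangle\langle m/c\rangle}}. \tag{6}$$

By the Cauchy–Schwarz inequality, $\Gamma^{\rm opt}\le\Gamma^{\rm ind}$, with equality if and only if all the $c_j$ are equal.

## 3. A bound on the reward of every policy

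We consider a $\delta$-regular problem and write $\varepsilon=1/K$. The positive constants $C$ and $\eta$, and those implied by $O(\cdot)$, depend only on $\delta$ and may change from line to line. In particular they do not depend on $J$, $M$ or $K$. We assume that $K$ exceeds a constant depending on $\delta$.

We shall measure the state of each asset in units of active time. For a function $y_j$ on its states, put

$$D_j(x,u)=Q_j^uy_j(x),\qquad g_j(x,u)=u-\bar a_j-D_j(x,u).$$

Let $V_j(x,u)$ be the sum, over the possible jumps, of the rate times the squared change in $y_j$. Taking $h=y_j$ and $h=y_j^2$ in (1) gives

$$\mathrm ED_j=0,\qquad 2\mathrm E[y_jD_j]=-\mathrm EV_j. \tag{7}$$

Set $q_j=c_j/m_j$. In the next lemma the suffix is omitted where possible, and primes on $c$, $q$ and $v$ label further constants.

**Lemma 2.** *Each asset has an increasing function $y(x)$, a function $\ell(x,u)$ and constants $c',q',v',v'',v'''$, all of size $O(1)$, with the following properties.*

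(i) *Each jump changes $y$ by $O(\varepsilon)$, and $V=\varepsilon\{2v+v'D+v''y+v'''yD+O(y^2+\varepsilon)\}$.*

(ii) *$g=cy+c'y^2+O(|y|^3+\varepsilon|y|+\varepsilon^2)$ and $gy\ge\eta y^2-C\varepsilon^2$.*

(iii) *$\ell=\frac12qy^2+q'y^3+O(y^4+\varepsilon^2)$ and $\ell\ge\eta y^2-C\varepsilon^2$. Every steady state has reward*
$$r=r^{\rm rel}-J\,\mathrm E\langle\ell\rangle+O(J\varepsilon^2).$$

(iv) *On an interval $|y|\le\eta$ contained in $[y(0),y(K-1)]$ we have $W(x)=w(y(x))+O(\varepsilon)$, for a function $w$ with $w(0)=W^*$, $w'(0)=-1/m$ and $w''=O(1)$.*

*Proof.* Put $s=(x+\bar a)\varepsilon$, and call $x$ *inner* if $|s-s_j|\le\delta/2$. For inner $x$ put $\xi=\int_{s_j}^sT$. Define $y$ by
$$y(x)-y(x-1)=\frac{\tau(x)}{1-\varepsilon ct},$$
with $y=\xi$ at one state for which $|s-s_j|\le\varepsilon$. Then $y=O(1)$ and its jumps are $O(\varepsilon)$. On inner states the increments of $y$ and $\xi$ differ by $O(\varepsilon^2)$, so $y=\xi+O(\varepsilon|\xi|+\varepsilon^2)$. On other states $|y|\ge\eta$. With $e=x+u$, (2) gives

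$$D=\frac{u-a(e)}{1-\varepsilon ct},\qquad V=\frac{\tau(e)\,|u-a(e)|}{(1-\varepsilon ct)^2}.$$

Define
$$\ell_0(e)=F(s_j)+W^*\{a(e)-\bar a\}-f(e),\qquad \ell(x,u)=\ell_0(x+u)-\varepsilon qt\,yD.$$

Since $g$, $\ell$ and $V/\varepsilon$ are bounded, the three expansions need proof only for inner states. There $e\varepsilon=s+\varepsilon(u-\bar a)$, and Taylor's theorem gives

$$a(e)-\bar a=c\xi+c'\xi^2+\varepsilon ct(u-\bar a)+O(|\xi|^3+\varepsilon|\xi|+\varepsilon^2).$$

Substitution in $D$ yields the expansion of $g$. The smooth interpolant of $\ell_0$ vanishes at $s_j$ and has derivative $(W^*-F'/A')A'$. Hence

$$\ell_0(e)=\tfrac12q\xi^2+q'\xi^3+\varepsilon qt\,\xi(u-\bar a)+O(\xi^4+\varepsilon^2).$$

This yields the expansion of $\ell$, since $\varepsilon y^2\le y^4+\varepsilon^2$. For each $u$ there is a bounded constant $k_u$ with $V/\varepsilon=t|u-\bar a|+k_uy+O(y^2+\varepsilon)$. Now
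$$t|u-\bar a|=2v+t(1-2\bar a)(u-\bar a),$$
and $k_u$ is also affine in $u-\bar a$. Substituting $u-\bar a=D+cy+O(y^2+\varepsilon)$ gives (i).

Next, $g=a(e)-\bar a+O(\varepsilon)$ and $\ell=\ell_0(e)+O(\varepsilon|y|)$. On inner states the inequalities in (ii) and (iii) thus follow from $A'\ge\delta$ and $(F'/A')'\le-\delta$. Elsewhere we use strict indexability. The function $a$ is increasing, and
$$\ell_0(e+1)-\ell_0(e)=\{W^*-W(e)\}\{a(e+1)-a(e)\}$$
with $W$ decreasing. So $|a(e)-\bar a|$ and $\ell_0(e)$ continue to grow beyond the inner states. This proves both inequalities, and shows that $\ell_0\ge0$.

Let $r^\circ=\sum_jF_j(s_j)$. By Lemma 1 and (7),
$$r=r^\circ-J\mathrm E\langle\ell_0\rangle=r^\circ-J\mathrm E\langle\ell\rangle+O(J\varepsilon^2).$$
Taking $W=W^*$ in (3) gives $r^{\rm rel}\le r^\circ$. Conversely, average over the two links adjacent to $Ks_j$, with weights that give mean share $\bar a_j$. This shows that $r_j(W)\ge F_j(s_j)+W(1-\bar a_j)-C\varepsilon^2$ for all $W$. Hence $r^{\rm rel}\ge r^\circ-CJ\varepsilon^2$, which completes (iii).

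Finally, (iv) follows from (4) and Cauchy's mean value theorem, with $w$ equal to $F'/A'$ expressed in the coordinate $\xi$. ∎

The *workload* is $Y=\langle y\rangle$. Since $\langle U\rangle=\langle\bar a\rangle$, its drift is $\langle D\rangle=-\langle g\rangle$, which is approximately $-\langle cy\rangle$. The manager can therefore move workload quickly between assets, but can influence its total only through where it is placed. Apply (1) to an antiderivative of a smooth function $p$, evaluated at $Y$. By Lemma 2(i),

$$\mathrm E[p(Y)\langle g\rangle]=\frac1{2J}\mathrm E[p'(Y)\langle V\rangle]+O(\varepsilon^2\sup|p''|). \tag{8}$$

A *profile* is a vector $\beta$ with $\langle\beta\rangle=1$ and $\eta\le\beta_j\le C$. Given a profile, put

$$d_j=y_j-\beta_jY,\qquad\|d\|=\langle d^2\rangle^{1/2},\qquad\Delta=\mathrm E[\|d\|^2+Y^4].$$

Then $\langle d\rangle=0$, and Lemma 2(ii) gives

$$\langle g\rangle=\langle c\beta\rangle Y+O(\|d\|+Y^2+\varepsilon^2). \tag{9}$$

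**Lemma 3.** *If the first three derivatives of $p$ are $O(1)$ then, for every profile and every steady state,*
$$\mathrm E[p(Y)\langle g\rangle]=\varepsilon p'(0)\langle v\rangle/J+O(\varepsilon^2+\varepsilon\sqrt\Delta).$$

*Proof.* Since $\Delta=O(1)$, both $\mathrm E\|d\|$ and $\mathrm E\langle y^2\rangle$ are $O(\sqrt\Delta)$. Let $z_j$ be any constants of size $O(1)$. By (7), $\mathrm E\langle zD\rangle=0$ and $\mathrm E\langle zyD\rangle=O(\varepsilon)$.

As $\mathrm E\langle g\rangle=0$, (9) gives $\mathrm EY=O(\sqrt\Delta+\varepsilon)$. Hence $\mathrm E\langle zy\rangle=O(\sqrt\Delta+\varepsilon)$. Applying (1) to $Y\langle zy\rangle$ gives
$$\mathrm E[Y\langle zD\rangle]=\mathrm E[\langle zy\rangle\langle g\rangle]-\mathrm E\langle zV\rangle/J=O(\sqrt\Delta+\varepsilon).$$

By Lemma 2(i) and Taylor's theorem, $p'(Y)\langle V\rangle/\varepsilon$ equals $2p'(0)\langle v\rangle+O(\langle y^2\rangle+\varepsilon)$ plus terms of the four kinds just estimated. The result follows from (8). ∎

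The profile that will prove best is

$$\beta_j^*=Pm_j(1+\kappa/c_j),\qquad P=\langle m(1+\kappa/c)\rangle^{-1}.$$

From (6),

$$P\langle v\rangle=\Gamma^{\rm opt},\qquad q_j\beta^*_j=P(c_j+\kappa),\qquad\langle c\beta^*\rangle=\kappa,\qquad\langle q\beta^{*2}\rangle=2P\kappa. \tag{10}$$

The next result bounds the reward of every policy, and identifies those that come close to the bound.

**Theorem 1.** *In a $\delta$-regular problem, let $\Delta$ be computed with the profile $\beta^*$. Then every steady state satisfies*
$$\eta\Delta-C\varepsilon^2\le J^{-1}\{r^{\rm rel}-\varepsilon\Gamma^{\rm opt}-r\}\le C(\Delta+\varepsilon^2).$$

*Proof.* Write $\beta$ for $\beta^*$. We construct a function $p$ as in Lemma 3, with $p'(0)=P$, such that $\Phi=\langle\ell\rangle-p(Y)\langle g\rangle$ satisfies

$$\eta(\|d\|^2+Y^4)-C\varepsilon^2\le\Phi\le C(\|d\|^2+Y^4+\varepsilon^2) \tag{11}$$

for all states and actions. Put $\gamma_j=q_j'\beta_j^3-Pc_j'\beta_j^2$ and

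$$\rho_j=\ell_j-PYg_j-(\tfrac12q_j\beta_j^2-Pc_j\beta_j)Y^2-P\kappa Yd_j-\gamma_jY^3.$$

By (10) and $\langle d\rangle=0$, we have $\langle\rho\rangle=\langle\ell\rangle-PY\langle g\rangle-\langle\gamma\rangle Y^3$. Substitute $y_j=\beta_jY+d_j$ in the expansions of $\ell_j$ and $g_j$. The terms in $Y^2$, $Yd_j$ and $Y^3$ cancel, leaving

$$\rho_j=\tfrac12q_jd_j^2+O(|d_j|Y^2+|d_j|^3+Y^4+\varepsilon^2).$$

Thus $\rho_j\le C(d_j^2+Y^4+\varepsilon^2)$. Also, if $|d_j|\le\eta_1$ for a small enough constant $\eta_1$, then

$$\rho_j\ge\eta d_j^2-C(Y^4+\varepsilon^2). \tag{12}$$

Suppose instead that $|d_j|>\eta_1$ and $|Y|\le\eta_2$, where $\eta_2$ is small compared with $\eta_1^2$. Then $|y_j|\ge\eta_1/2$ and $\rho_j=\ell_j+O(\eta_2)$. The lower bound in Lemma 2(iii) again gives (12), because $d_j$ is bounded. So (12) holds for every $j$ when $|Y|\le\eta_2$.

For $B>0$ let
$$p_0(Y)=PY+\langle\gamma\rangle Y^2/\kappa-BY^3,\qquad \Phi_0=\langle\ell\rangle-p_0(Y)\langle g\rangle.$$
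If $|Y|\le\eta_3:=\min(\eta_2,1/B)$, then (9) gives

$$\Phi_0=\langle\rho\rangle+B\kappa Y^4+O(Y^2\|d\|+Y^4+\varepsilon^2),$$

with an implied constant independent of $B$. By (12) and Young's inequality we may fix $B$, depending only on $\delta$, so that $\Phi_0$ satisfies (11) on $|Y|\le\eta_3$.

Take a smooth $\chi$ with values in $[0,1]$, equal to 1 on $|Y|\le\eta_3/2$ and to 0 on $|Y|\ge\eta_3$. Put $p=\chi p_0$, so that $\Phi=\chi\Phi_0+(1-\chi)\langle\ell\rangle$. By Lemma 2(iii), $\langle\ell\rangle$ satisfies the lower bound in (11) everywhere. Being bounded, it satisfies the upper bound where $|Y|\ge\eta_3/2$. This proves (11).

Lemma 3 and (10) now give
$$\mathrm E\langle\ell\rangle=\mathrm E\Phi+\varepsilon\Gamma^{\rm opt}/J+O(\varepsilon^2+\varepsilon\sqrt\Delta).$$
The theorem follows from (11), Lemma 2(iii) and Young's inequality. ∎

## 4. The corrected index

Given weights $\omega_j\in[\delta,1/\delta]$, the *$\omega$-policy* activates $M$ assets with the largest values of $\omega_j\{W_j(x_j)-W^*\}$. Ties are broken arbitrarily. Write $r(\omega)$ for the reward of any steady state of this policy. Equal weights give Whittle's policy. The *corrected index policy* has weights

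$$\omega_j^*=\frac{c_j}{c_j+\kappa}.$$

These are bounded below in terms of $\delta$, so they lie in $[\delta,1/\delta]$ after $\delta$ is reduced if necessary.

**Lemma 4.** *Every steady state of the $\omega$-policy has $\mathrm E\langle y^4\rangle=O(\varepsilon^2)$. It also has $\Delta=O(\varepsilon^2)$ for the profile $\beta_j=(m_j/\omega_j)/\langle m/\omega\rangle$.*

*Proof.* Multiply the weights by a common constant so that $\omega_j/m_j=1/\beta_j$. Let $\theta_j$ be $\omega_j\{W^*-W_j(x_j)\}$ truncated to $[-\eta_0,\eta_0]$. For a small enough constant $\eta_0$, Lemma 2(iv) and the monotonicity of $W_j$ give

$$\theta_j=\Theta_j(y_j)+O(\varepsilon),\qquad\Theta_j(y)=y/\beta_j+O(y^2).$$

Here $\Theta_j$ is the truncation of $\omega_j(W^*-w_j)$, extended by the constants $\pm\eta_0$. It has Lipschitz constant $O(1)$, and $\eta\le\Theta_j(y)/y\le C$ on the bounded range of $y$.

The active assets have the smallest values of $\theta_j$. So, for any increasing function $\varphi$, some number $n_0$ separates the active values of $\varphi(\theta_j)$ from the passive ones. Since $\langle U-\bar a\rangle=0$,

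$$\langle\varphi(\theta)(U-\bar a)\rangle=\langle\{\varphi(\theta)-n_0\}(U-\bar a)\rangle\le-\eta\langle|\varphi(\theta)-n_0|\rangle. \tag{13}$$

Apply (1) to $\langle\int_0^y\Theta^3\rangle$ and use $D=U-\bar a-g$. This gives
$$\mathrm E\langle\Theta^3g\rangle=\mathrm E\langle\theta^3(U-\bar a)\rangle+O(\varepsilon\mathrm E\langle y^2\rangle+\varepsilon^3).$$
The first term on the right is nonpositive by (13). By Lemma 2(ii), $\Theta^3g\ge\eta y^4-C\varepsilon^2y^2$. Hence $\mathrm E\langle y^4\rangle\le C\{\varepsilon(\mathrm E\langle y^4\rangle)^{1/2}+\varepsilon^3\}$, which proves the first claim.

For the second claim we use the test function
$$\Psi=\min_{z\in\mathbb R}\langle\beta\,|y/\beta-z|^3\rangle.$$
In a given state let $z$ be the minimizer, and put $k_j=y_j/\beta_j-z$ and $n_j=k_j|k_j|$. Then $k_j=O(1)$ and $\langle\beta n\rangle=0$. The value of $\Psi$ after a jump is at most that obtained by leaving $z$ unchanged. Thus (1) and Lemma 2(i) give

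$$0\le\mathrm E[3\langle n(U-\bar a)\rangle-3\langle ng\rangle+C\varepsilon\langle|k|\rangle+C\varepsilon^2]. \tag{14}$$

Take $\varphi(\theta)=(\theta-z)|\theta-z|$ in (13). Since $\theta_j=y_j/\beta_j+O(y_j^2+\varepsilon)$,
$$|\varphi(\theta_j)-n_j|\le C\{|k_j|(y_j^2+\varepsilon)+y_j^4+\varepsilon^2\}.$$
Moreover $n_0=\langle\beta(n_0-n)\rangle$, so $\langle k^2\rangle=\langle|n|\rangle\le C\langle|n-n_0|\rangle$. Combining these facts with (13), (14) and $g_j=O(|y_j|+\varepsilon^2)$, we obtain

$$\mathrm E\langle k^2\rangle\le C\,\mathrm E\langle k^2|y|+|k|(y^2+\varepsilon)+y^4+\varepsilon^2\rangle.$$

For any $\eta'>0$ we have $k^2|y|\le\eta'k^2+C\eta'^{-3}y^4$, by considering $|y|\le\eta'$ and $|y|>\eta'$ separately. Take $\eta'$ small and apply Young's inequality to the second term. Then
$$\mathrm E\langle k^2\rangle\le C(\mathrm E\langle y^4\rangle+\varepsilon^2)=O(\varepsilon^2).$$
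Since $d_j=\beta_j(k_j-\langle\beta k\rangle)$ and $Y^4\le\langle y^4\rangle$, the proof is complete. ∎

We can now prove the main result.

**Theorem 2.** *In every $\delta$-regular problem the following hold, with implied constants depending only on $\delta$.*

(i) *The optimal reward rate is $r^{\rm opt}=r^{\rm rel}-\Gamma^{\rm opt}/K+O(J/K^2)$.*

(ii) *The corrected index policy satisfies $r^{\rm opt}-r(\omega^*)=O(J/K^2)$.*

(iii) *For any weights in $[\delta,1/\delta]$,*
$$r(\omega)=r^{\rm rel}-\frac1K\,\frac{\langle v\rangle\langle mc/\omega^2\rangle}{2\langle m/\omega\rangle\langle mc/\omega\rangle}+O\Big(\frac{J^{1/2}}{K^{3/2}}+\frac J{K^2}\Big).$$
*In particular, Whittle's policy satisfies*
$$r^{\rm opt}-r^{\rm ind}=\frac{\Gamma^{\rm ind}-\Gamma^{\rm opt}}K+O\Big(\frac{J^{1/2}}{K^{3/2}}+\frac J{K^2}\Big).$$

*Proof.* All the quantities are $O(J)$, so we may assume that $K$ is large. By Theorem 1, no steady state earns more than $r^{\rm rel}-\varepsilon\Gamma^{\rm opt}+CJ\varepsilon^2$. The profile that Lemma 4 associates with $\omega^*$ is $\beta^*$. Lemma 4 and the other half of Theorem 1 therefore give $r(\omega^*)\ge r^{\rm rel}-\varepsilon\Gamma^{\rm opt}-CJ\varepsilon^2$. This proves (i) and (ii).

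For (iii), use the profile of Lemma 4 and put $\sigma^2=\mathrm EY^2$. The error term in (9) has mean square $O(\varepsilon^2)$. Lemma 3 with $p(Y)=Y$ thus gives
$$\langle c\beta\rangle\sigma^2=\varepsilon\langle v\rangle/J+O(\varepsilon\sigma+\varepsilon^2).$$
In particular $\sigma=O((\varepsilon/J)^{1/2}+\varepsilon)$. By Lemma 4,
$$\mathrm E\langle|y|^3\rangle\le(\mathrm E\langle y^2\rangle\,\mathrm E\langle y^4\rangle)^{1/2}=O(\varepsilon\sigma+\varepsilon^2).$$
Lemma 2(iii) now yields
$$\mathrm E\langle\ell\rangle=\tfrac12\langle q\beta^2\rangle\sigma^2+O(\varepsilon\sigma+\varepsilon^2)=\frac\varepsilon J\,\frac{\langle v\rangle\langle q\beta^2\rangle}{2\langle c\beta\rangle}+O(\varepsilon\sigma+\varepsilon^2).$$
Multiply by $J$ and substitute for $q$ and $\beta$ to obtain (iii). ∎

**Remarks 2.** 1. If the $c_j$ are all equal then the corrected policy is Whittle's, which is therefore within $O(J/K^2)$ of optimal. Suppose instead that $J$ and $\delta$ are fixed and that the constants (5) converge as $K\to\infty$, with the limits of the $c_j$ not all equal. Then the suboptimality of Whittle's policy has exact order $1/K$.

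2. If all the $c_j$ lie in $[c_-,c_+]$, Kantorovich's inequality gives
$$\frac{\Gamma^{\rm ind}}{\Gamma^{\rm opt}}\le\frac12+\frac{c_-+c_+}{4\sqrt{c_-c_+}}. \tag{15}$$
A small spread of reversion rates thus costs very little.

3. The theorem does not cover problems in which the relaxation abandons an asset or keeps it always active. We do not know whether the order $J/K^2$ in (ii) can be improved.

**Example 1.** Consider the Ehrenfest project of Whittle (1988), which is Example 3 of GKR, with equal tiring and recovery parameters $c$. In our notation,
$$\lambda(x)=c(K-1-x),\qquad\mu(x)=cx,\qquad R^1(x)=(K-1-x)/K,\qquad R^0=0.$$
Then $A(s)=s$, $F(s)=s(1-s)$ and $T=1/c$, so the reversion rate is $c$. Whittle's index is $1-(2x+1)/K$, which ignores $c$ altogether.

Take $M=J/2$. Then $s_j=\frac12$, $W^*=0$, $m_j=1/(2c_j)$ and $v_j=1/(4c_j)$. Hence
$$\kappa=\langle c^{-2}\rangle^{-1/2},\qquad\Gamma^{\rm ind}=\frac14,\qquad\Gamma^{\rm opt}=\frac12\Big(1+\frac{\langle c^{-2}\rangle^{1/2}}{\langle c^{-1}\rangle}\Big)^{-1}.$$

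For two projects with $c=1$ and $c=7$ we find $\kappa=7/5$, $\omega^*=(5/12,5/6)$ and $\Gamma^{\rm opt}=2/9$. Whittle's policy is suboptimal by $1/(36K)+O(K^{-3/2})$. Doubling the index of the faster project reduces this to $O(K^{-2})$.

If $c_1=1$ and the other rates tend to infinity, then $\Gamma^{\rm ind}/\Gamma^{\rm opt}\to(1+\sqrt J)/2$. The ratio is therefore unbounded over regular problems.

**Example 2.** The spinning plates in Section 3.1 of GKR have $M=1$ and, after rescaling rewards,
$$\lambda(x)=\{K^\alpha-(x+1)^\alpha\}(x+1)^{1-\alpha},\qquad\mu(x)=x,\qquad R^u(x)=\varrho x/K,$$
where $\alpha>1$ and $\varrho>0$ depend on the asset. Here $A(s)=s^\alpha$, $T(s)=s^{\alpha-1}$ and $F'/A'=\varrho s^{1-\alpha}/\alpha-\varrho/K$. The last function tends to infinity as $s\to0$, so every asset has an interior share. For fixed parameters and large $K$, the problem is thus $\delta$-regular with a fixed $\delta$.

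The reversion rate is exactly $\alpha$. In each of GKR's 800 problems, all four values of $\alpha$ came from one of the intervals $(1.01,1.31)$, $(1.1,1.4)$, $(1.4,1.7)$ and $(1.7,2.0)$. By (15), $\Gamma^{\rm ind}<1.005\,\Gamma^{\rm opt}$ for all such parameters. Our error terms do not certify anything at their value $K=11$. They do show that, as $K\to\infty$, less than half of one per cent of the shortfall $r^{\rm rel}-r^{\rm ind}$ is avoidable in these problems.

## 5. Indices computed asset by asset

Whittle's index is computed from the data of a single asset, whereas the corrected index also uses $W^*$ and $\kappa$. We now show that no strictly monotone index of the former kind can do as well.

**Theorem 3.** *There are $\eta>0$ and $K_0$ with the following property. Let $K\ge K_0$. Give the projects of Example 1 with $c=1,7,49$ any strictly decreasing index functions $I_1,I_7,I_{49}$. Then for at least one of the three pairs of projects, with $J=2$ and $M=1$, the policy that activates the project of larger index is suboptimal by at least $\eta/K$.*

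*Proof.* Suppose not. Then along a sequence $K\to\infty$ there are index functions for which each pair has a steady state earning $r^{\rm opt}-o(\varepsilon)$. Fix a pair $(i,j)$. Theorems 1 and 2 give $\Delta=o(\varepsilon)$ for the profile $\beta^*$. By Lemma 2(iii), $Z=Y/\sqrt\varepsilon$ has bounded second moment.

Take $p(Y)=\sqrt\varepsilon\,\varphi(Z)$ in (8), with $\varphi$ smooth and compactly supported. Because $\bar a=\frac12$, we have $V=\varepsilon\{2v+O(|y|+\varepsilon)\}$. With (9) this gives
$$\kappa\,\mathrm E[Z\varphi(Z)]=\tfrac12\langle v\rangle\,\mathrm E\varphi'(Z)+o(1).$$
By Stein's characterization, $Z$ converges in law to a nondegenerate normal variable.

Use the coordinates $\zeta=\sqrt K(x/K-\frac12)$. Since $\Delta=o(\varepsilon)$, we have $\zeta_i-c_i\beta_i^*Z\to0$ in probability. Also $c_i\beta^*_i$ is proportional to $1/\omega^*_i$. So $(\zeta_i,\zeta_j)$ converges to a normal law whose support is the whole line $\omega_i^*\zeta_i=\omega_j^*\zeta_j$.

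By the proof of Lemma 1, project $i$ is active with probability $\frac12+o(1)$, given that its link lies in a fixed bounded range of $\zeta_i$. It follows that, for large $K$, any given neighbourhood of a point on the line contains a state in which $i$ is active. In that state the index of $i$ is at least that of $j$. The same holds with $i$ and $j$ exchanged.

Label the projects by their values of $c$. By Example 1, the three lines are
$$\zeta_1=2\zeta_7,\qquad\zeta_7=2\zeta_{49},\qquad\zeta_1=H\zeta_{49}.$$
For the last pair $\kappa<\sqrt2$, so $H=(1+\kappa)/(1+\kappa/49)<2.5$. At states arbitrarily close to the indicated values of $\zeta$ we therefore have
$$I_1(4)\ge I_7(2)>I_7(2.2)\ge I_{49}(1.1)>I_{49}(1.2)\ge I_1(1.2H).$$
As $1.2H<3$ and $I_1$ is decreasing, this is a contradiction. ∎

## 6. Assets that move in both directions under each action

The proofs of Lemmas 3 and 4 and Theorems 1 and 2 used only Lemma 2, the bounds on the constants (5), and the monotonicity of the indices. Of the shares, they required only that these sum to $M$ and stay away from 0 and 1. We use this to treat more general dynamics.

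**Definition 3.** (*Smooth assets with bounded jumps.*) Each asset has states $0,\dots,K-1$. Under action $u$ it earns at rate $R^u(x/K)$, and moves from $x$ to $x+k$ at rate $K\nu_k^u(x/K)$ for $0<|k|\le1/\delta$. This rate is zero if $x+k$ is not a state. The functions $R^u$ and $\nu^u_k$, and their first six derivatives, are bounded by $1/\delta$ on $[0,1]$. Put
$$b^u=\sum_kk\nu_k^u,\quad S^u=\sum_kk^2\nu_k^u,\quad T=\frac1{b^1-b^0},\quad A=-b^0T,\quad F=AR^1+(1-A)R^0.$$
We require that $b^1-b^0\ge\delta$, $A'\ge\delta$ and $(F'/A')'\le-\delta$ on $[0,1]$. We also require that Definition 2(iii) hold at points $s_j\in[2\delta,1-2\delta]$.

Define $t_j$, $c_j$ and $m_j$ by (5), and put
$$v_j=\tfrac12t_j^2\{\bar a_jS_j^1(s_j)+(1-\bar a_j)S_j^0(s_j)\}.$$
In (3), $r_j(W)$ is the greatest steady state reward of asset $j$ alone under subsidy $W$.

**Theorem 4.** *Theorems 1 and 2 hold for the problems of Definition 3, with $W_j(x)$ equal to the fluid index $(F_j'/A_j')(x/K)$. They also hold with Whittle's index, provided that it exists and is decreasing in the state.*

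*Proof.* We verify Lemma 2. For smooth $h$ we have $Q^uh=b^uh'+\frac12\varepsilon S^uh''+O(\varepsilon^2)$. Given a smooth $\varphi$, the choice
$$h'=T\{\varphi-\tfrac12\varepsilon(S^1-S^0)(T\varphi)'\}$$
therefore gives $(Q^1-Q^0)h=\varphi+O(\varepsilon^2)$. Let $y$ be the function obtained from $\varphi=1$, and $h$ that obtained from $\varphi=R^0-R^1$. Then, for both actions,

$$Q^uy=u-\tilde A+O(\varepsilon^2),\qquad R^u+Q^uh=\tilde F+O(\varepsilon^2), \tag{16}$$

where $\tilde A=-b^0y'-\frac12\varepsilon S^0y''$ and $\tilde F=R^0+b^0h'+\frac12\varepsilon S^0h''$. These two functions differ from $A$ and $F$ by $O(\varepsilon)$, as do their first four derivatives. By (1) and (16), an asset in steady state has mean activity $\mathrm E\tilde A+O(\varepsilon^2)$ and earns $\mathrm E\tilde F+O(\varepsilon^2)$.

Consider one asset, with a subsidy $W$ in a small fixed neighbourhood of $W^*$. Let $s(W)$ solve $\tilde F'/\tilde A'=W$, and normalize $y$ to vanish there. Put
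$$G(W)=\max_s\{\tilde F+W(1-\tilde A)\},\qquad\ell=G(W)-\tilde F-W(1-\tilde A).$$
Then $\eta y^2\le\ell\le Cy^2$. Any steady state of the asset earns $G(W)-\mathrm E\ell+O(\varepsilon^2)$, subsidy included.

Under the policy that is active exactly when $y<0$, (16) gives $y|y|D\le-\eta y^2+C\varepsilon^2$. Applying (1) to $|y|^3$ yields $\mathrm Ey^2\le C(\varepsilon\mathrm E|y|+\varepsilon^2)$, so $\mathrm Ey^2=O(\varepsilon^2)$. Consequently

$$r_j(W)=G_j(W)+O(\varepsilon^2), \tag{17}$$

and an optimal steady state for subsidy $W$ also has $\mathrm Ey^2=O(\varepsilon^2)$.

The sum $\sum_j\tilde A_j(s_j(W))$ equals $M+O(J\varepsilon)$ at $W^*$, and decreases at rate at least $\eta J$. It therefore equals $M$ at some $\tilde W=W^*+O(\varepsilon)$. Put $\tilde s_j=s_j(\tilde W)=s_j+O(\varepsilon)$. The function $\sum_jG_j(W)-W(J-M)$ has second derivative at least $\eta J$ near $W^*$, and has minimum $\sum_j\tilde F_j(\tilde s_j)$ at $\tilde W$. Since the function minimized in (3) is convex, (17) gives
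$$r^{\rm rel}=\sum_j\tilde F_j(\tilde s_j)+O(J\varepsilon^2).$$

Now fix $y$ and $\ell$ by taking $W=\tilde W$, and replace $\bar a_j$ by $\tilde A_j(\tilde s_j)$. These shares sum to $M$. Then
$$g=\tilde A-\bar a+O(\varepsilon^2),\qquad V=\varepsilon S^uT^2+O(\varepsilon^2),\qquad y'=T+O(\varepsilon).$$
The expansions in Lemma 2(i)–(iii) follow from Taylor's theorem as before. The $O(\varepsilon)$ changes in $c$, $q$ and $v$ are absorbed by the error terms. The inequality for $g$ follows from $\tilde A'\ge\eta$, and the reward formula from (16) and the value of $r^{\rm rel}$. Part (iv) is immediate for the fluid index.

It remains to prove (iv) for a decreasing Whittle index. For $W$ near $W^*$, the policy that is active exactly when $W_j(x)>W$ is optimal for subsidy $W$. With $y$ centred at $s_j(W)$, it has a steady state in which $\mathrm Ey^2=O(\varepsilon^2)$. Hence $\mathrm EU$ is bounded away from 0 and 1. By Chebyshev's inequality, each action is used at some state within $O(1)$ of $Ks_j(W)$. So the decreasing function $W_j$ crosses the level $W$ within $O(1)$ states of $Ks_j(W)$. As this holds for every $W$ near $W^*$, we have $W_j(x)=(F_j'/A_j')(x/K)+O(\varepsilon)$ for $x/K$ near $s_j$. This is (iv). ∎
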